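# The Oracle Property for Averaged Intersection Bounds: a Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenova (2023) estimates the mean of a pointwise minimum of regression functions by predicting the minimizing index with a cross-fitted classifier. Her main theorem says that this estimator is asymptotically equivalent to an oracle that knows the index. This paper proves the theorem, under the same assumptions and for an arbitrary index set, by counting misclassified observations. Once the covariates and training data of a fold are held fixed, its error is a sum of independent terms, one for each mistake. The margin assumption is used once, to bound the expected number of terms. No empirical process decomposition or auxiliary lemma is needed. The same argument covers saddle values and estimated signals.

## 1 Introduction

Many bounds on partially identified parameters take a minimum within each covariate cell and then average over cells. Consider, for instance, an experiment with a binary treatment $D$ and a binary outcome $S$. The share of subjects whose outcome would equal one in both arms is at most $\mathbb{E}\min_{d}\Pr(S=1\mid D=d,X)$ (Heckman et al. (1997)). The general form of such a bound is

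$$\psi_0=\mathbb{E}\min_{t\in T}s_0(t,X),\qquad s_0(t,x)=\mathbb{E}[g_t(W)\mid X=x]. \tag{1.1}$$

Semenova (2023) labels each observation with the index that minimizes an out-of-fold estimate of $s_0$, and averages the corresponding signals $g_t(W)$. Her Theorem 3.1 shows that estimating the labels has no first-order effect on this average.

The proof given here runs as follows. Let $r=o(N^{-1/4})$ be twice the worst-case error of the first stage. Only mislabeled observations separate the estimator from the oracle. A mistake requires a second index within $r$ of the minimum, so the margin assumption allows $M=O_P(Nr)$ mistakes in a fold. Given the covariates and the training data, these mistakes contribute independent errors with mean at most $r$ and bounded variance. Their sum is therefore of order

$$rM+\sqrt M=O_P\big(Nr^2+\sqrt{Nr}\big)=o_P(\sqrt N). \tag{1.2}$$

Appendix A writes this out in full. The only limit theorem it invokes is the central limit theorem for i.i.d. variables, combined with Slutsky's lemma.

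**Earlier proofs of the oracle property.** Luedtke and van der Laan (2016) treat the two-index problem of optimal treatment values. Related theorems appear in Kallus (2022) for hinge functionals, in Levis et al. (2023) for instrumental variable bounds, and in Ben-Michael (2025) and Khandamiryan and Semenova (2026) for conditional linear programs. Whitehouse et al. (2025) analyze a different, smoothed estimator.

The shortest earlier arguments I know of are those of Semenova (2023) and Levis et al. (2023). They follow the scheme of Chernozhukov et al. (2018), which splits the error into a population bias and a centered empirical process. Three tasks result:

1. bounding the population bias through the margin assumption;
2. proving $L_2$ consistency of the estimated moment function, through the margin assumption again;
3. converting this consistency into a bound on the empirical process.

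Semenova (2023) carries out the first two and leaves the third implicit. For the third, Levis et al. (2023) cite Lemma 2 of Kennedy et al. (2020).

The present proof replaces these tasks by one count and one application of $\mathbb{E}|Z|\le|\mathbb{E}Z|+\sqrt{\operatorname{Var}Z}$. It never centers the error at its population mean. As a result, it does not even use independence of the covariates to obtain the oracle property (Remark 3.1). The earlier proofs are not long, and the gain is one of economy: the two terms in (1.2) are the in-sample counterparts of their bias and empirical process terms.

**Plug-in classification and sample splitting.** The ingredients are known. The margin assumption comes from Mammen and Tsybakov (1999), and its form for several indices from Qian and Murphy (2011). The fact that a plug-in rule errs only near a tie, and then at small cost, is the standard comparison argument of Audibert and Tsybakov (2007, display (1.8) and Section 5). The earlier proofs use it too, and it is rederived in the single line (A.1). Conditioning on the covariates of the held-out sample is also a familiar device; see Gu (2026) for a recent use.

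Section 2 defines the estimator, Section 3 states the theorem, and Section 4 gives two extensions. Appendix A contains the proofs.

## 2 Set-Up

Let $W_1,\dots,W_N$ be i.i.d. copies of a data vector $W$ that includes covariates $X\in\mathcal X$. The index set $T$ may be infinite, and the signals $g_t$, $t\in T$, are known functions. The target is $\psi_0$ in (1.1).

**Notation and Definitions.** Expectations given $X=x$ refer to one regular conditional law $P_x$ of $W$. The map $(t,w)\mapsto g_t(w)$, and the minimizers and events below, are taken to be measurable. As in Section 2 of Semenova (2023), the minimizer

$$t_0(x)=\arg\min_{t\in T}s_0(t,x)$$

is assumed to exist and be unique for almost every $x$. Its lead over the other indices is

$$\Delta(x)=\inf_{t\ne t_0(x)}s_0(t,x)-s_0(t_0(x),x).$$

By iterated expectations, the oracle signal $g_{t_0(X)}(W)$ has mean $\psi_0$ and variance

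$$V_\psi=\mathbb{E}\sum_{t\in T}\mathbb{E}[g_t^2(W)\mid X]\,1\{t=t_0(X)\}-\psi_0^2. \tag{2.1}$$

**Definition 1** (Cross-Fitting). Fix $K$ and split $\{1,\dots,N\}$ into folds $J_1,\dots,J_K$. The split is independent of the data and is treated as given. Let $\widehat s_k$ be an estimate of $s_0$ computed from the observations outside $J_k$. For $i\in J_k$, the estimated and true labels are

$$\widehat t_i\in\arg\min_{t\in T}\widehat s_k(t,X_i),\qquad t_i=t_0(X_i).$$

Ties in $\widehat s_k$ may be broken by any rule that depends only on $X_i$ and the observations outside $J_k$.

**Definition 2** (Plug-in and oracle estimators).

$$\widehat\psi=\frac1N\sum_{i=1}^N g_{\widehat t_i}(W_i),\qquad \widetilde\psi=\frac1N\sum_{i=1}^N g_{t_i}(W_i).$$

## 3 Main Result

### 3.1 Assumptions

The assumptions and the theorem carry the same numbers as in Semenova (2023).

**ASSUMPTION 3.1** (First-stage rate)**.** *For some positive sequence $s_N^\infty=o(N^{-1/4})$, with probability tending to one,*

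$$\sup_{t\in T}\sup_{x\in\mathcal X}|\widehat s_k(t,x)-s_0(t,x)|\le s_N^\infty,\qquad k=1,\dots,K. \tag{3.1}$$

Semenova (2023) imposes this bound over a set of possible first-stage estimates. The wording above applies whether the estimates lie in that set always or, as in Semenova (2024), with probability tending to one.

**ASSUMPTION 3.2** (Margin)**.** *For some $\bar B_f,\delta\in(0,\infty)$,*

$$\Pr(\Delta(X)\le u)\le\bar B_f u\qquad\text{for all }u\in(0,\delta).$$

**ASSUMPTION 3.3** (Second moment)**.** *For some $\bar B<\infty$,*

$$\mathbb{E}[g_t^2(W)\mid X=x]\le\bar B\qquad\text{for all }t\in T,\ x\in\mathcal X.$$

**Theorem 3.1** (Semenova (2023))**.** *If Assumptions 3.1–3.3 hold, then*

$$\sqrt N(\widehat\psi-\widetilde\psi)=o_P(1) \tag{3.2}$$

*and*

$$\sqrt N(\widehat\psi-\psi_0)\Rightarrow N(0,V_\psi). \tag{3.3}$$

### 3.2 Discussion

The proof does not depend on the following remarks. In them, $r=2s_N^\infty$.

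**Remark 3.1** (What the count uses). The proof of (3.2) needs only two facts about the sampling scheme. First, given all the covariates, the $W_i$ are independent with laws $P_{X_i}$. Second, the expected number of observations with $\Delta(X_i)\le r$ is $O(Nr)$. Thus (3.2) also holds for fixed or dependent covariates with these two properties.

**Remark 3.2** (A finite-sample bound). Suppose that (3.1) holds almost surely and $r<\delta$. Summing (A.3) over the folds and using $\sum_k\sqrt{|J_k|}\le\sqrt{KN}$ gives

$$\mathbb{E}|\widehat\psi-\widetilde\psi|\le\bar B_f r^2+2\sqrt{K\bar B\bar B_f\,r/N}.$$

The bound does not depend on the size of $T$.

**Remark 3.3** (Ties). The standing assumption that $t_0$ is unique cannot be dropped, even if the minimizers are well separated from all other indices. Let $g_0=0$, $g_1=\xi$ and $g_2=1$, where $\xi$ is standard normal and independent of $X$. Estimate $s_0(1,\cdot)=0$ by $(-1)^N/N$, and the other two functions exactly. Then $\sqrt N(\widehat\psi-\psi_0)$ is zero for even $N$ and standard normal for odd $N$.

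## 4 Extensions

### 4.1 Saddle values

Let the signals be indexed by pairs $(t,\kappa)\in T\times\mathcal K$. Suppose that, for almost every $x$, the function $s_0(\cdot,\cdot,x)$ has a unique saddle point $(t_0,\kappa_0)=(t_0(x),\kappa_0(x))$, with value $v(x)$:

$$s_0(t_0,\kappa,x)\le v(x)=s_0(t_0,\kappa_0,x)\le s_0(t,\kappa_0,x)\qquad\text{for all }t,\kappa.$$

The target is now $\psi_0=\mathbb{E}v(X)$. In Definitions 1 and 2, take the labels to be saddle points of $\widehat s_k(\cdot,\cdot,X_i)$ and $s_0(\cdot,\cdot,X_i)$; the former are assumed to exist. Define the lead by

$$\Delta(x)=\min\Big\{\inf_{t\ne t_0}s_0(t,\kappa_0,x)-v(x),\ \ v(x)-\sup_{\kappa\ne\kappa_0}s_0(t_0,\kappa,x)\Big\}. \tag{4.1}$$

**Theorem 4.1** (Saddle values)**.** *Suppose Assumptions 3.1–3.3 hold with index set $T\times\mathcal K$ and with $\Delta$ as in (4.1). Then (3.2) and (3.3) hold, with $V_\psi=\operatorname{Var}\big(g_{t_0(X),\kappa_0(X)}(W)\big)$.*

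This is the counterpart of Theorem 4.1 in Semenova (2023). Her Assumption 4.6 restricts two minimal gaps taken over all rows and columns, whereas (4.1) involves only the row and column through the saddle point. When her two gaps are almost surely positive, as her proof takes them to be, her condition implies the present one with constant $2\bar B_f$. A single chain of inequalities replaces her case analysis on the sign of the error.

### 4.2 Estimated signals

Semenova (2024) restates the main theorem for signals $g_t(W)=g_t(W;\nu_0)$ that involve an unknown function $\nu_0$. Let $\widehat\nu_k$ be estimated outside $J_k$, and put

$$\check\psi=\frac1N\sum_{k=1}^K\sum_{i\in J_k}g_{\widehat t_i}(W_i;\widehat\nu_k).$$

**ASSUMPTION 4.1** (Signal error)**.** *There are sequences $a_N=o(N^{-1/2})$ and $b_N=o(1)$ such that, with probability tending to one, the functions $e_{k,t}=g_t(\cdot\,;\widehat\nu_k)-g_t(\cdot\,;\nu_0)$ satisfy*

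$$\Big|\int e_{k,t}\,dP_x\Big|\le a_N,\qquad\int e_{k,t}^2\,dP_x\le b_N\qquad\text{for all }k,t,x.$$

**Theorem 4.2** (Semenova (2024))**.** *Under Assumptions 3.1–3.3 and 4.1, statements (3.2) and (3.3) hold with $\check\psi$ in place of $\widehat\psi$.*

## Appendix A. Proofs

*Proof of Theorem 3.1.* Put $r=2s_N^\infty$ and take $N$ large enough that $r<\delta$. Whenever $\widehat s_k$ violates (3.1), replace it by $s_0$. The replacement depends only on data outside $J_k$ and changes $\widehat\psi$ with probability $o(1)$. So we may assume that (3.1) always holds.

**Step 1. Count the mistakes.** Fix a fold $J_k$. For $i\in J_k$,

$$s_0(t_i,X_i)\le s_0(\widehat t_i,X_i)\le\widehat s_k(\widehat t_i,X_i)+\tfrac r2\le\widehat s_k(t_i,X_i)+\tfrac r2\le s_0(t_i,X_i)+r. \tag{A.1}$$

Hence a mistake, $\widehat t_i\ne t_i$, forces $\Delta(X_i)\le r$. By Assumption 3.2, the number $M$ of mistakes in the fold satisfies

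$$\mathbb{E}M\le|J_k|\,\bar B_f\,r. \tag{A.2}$$

**Step 2. Add them up.** Condition on $\mathcal G$, the data outside $J_k$ together with the covariates inside it. This fixes $M$ and all labels in the fold, and leaves the $W_i$, $i\in J_k$, independent with laws $P_{X_i}$. The error of the fold,

$$R_k=\sum_{i\in J_k:\ \widehat t_i\ne t_i}\big(g_{\widehat t_i}(W_i)-g_{t_i}(W_i)\big),$$

is then a sum of $M$ independent terms. Each has mean at most $r$ in absolute value, by (A.1), and variance at most $4\bar B$, by Assumption 3.3. The inequality $\mathbb{E}|Z|\le|\mathbb{E}Z|+\sqrt{\operatorname{Var}Z}$ gives $\mathbb{E}[\,|R_k|\mid\mathcal G]\le rM+2\sqrt{\bar BM}$. By Jensen's inequality and (A.2),

$$\mathbb{E}|R_k|\le\bar B_f|J_k|\,r^2+2\sqrt{\bar B\bar B_f|J_k|\,r}=o(\sqrt N), \tag{A.3}$$

because $|J_k|\le N$ and $r=o(N^{-1/4})$.

Since $N(\widehat\psi-\widetilde\psi)=R_1+\dots+R_K$, Markov's inequality gives (3.2). The oracle $\widetilde\psi$ averages i.i.d. variables with mean $\psi_0$ and variance $V_\psi\le\bar B$, so the central limit theorem and Slutsky's lemma give (3.3). □

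*Proof of Theorem 4.1.* Only (A.1) needs a substitute. Fix $i\in J_k$, suppress the argument $X_i$, and let $(\widehat t,\widehat\kappa)$ be the estimated saddle point. The two saddle point properties and (3.1) give

$$v-\tfrac r2\le s_0(\widehat t,\kappa_0)-\tfrac r2\le\widehat s_k(\widehat t,\kappa_0)\le\widehat s_k(\widehat t,\widehat\kappa)\le\widehat s_k(t_0,\widehat\kappa)\le s_0(t_0,\widehat\kappa)+\tfrac r2\le v+\tfrac r2.$$

In particular, $s_0(\widehat t,\kappa_0)\le v+r$ and $s_0(t_0,\widehat\kappa)\ge v-r$. A mistake in either coordinate therefore forces $\Delta\le r$, which gives (A.2).

The middle term of the chain is within $r/2$ of both $v$ and $s_0(\widehat t,\widehat\kappa)$. Hence $|s_0(\widehat t,\widehat\kappa)-v|\le r$, and Step 2 applies unchanged, with pairs as labels. □

*Proof of Theorem 4.2.* As before, replace $\widehat\nu_k$ by $\nu_0$ whenever it violates the bounds in Assumption 4.1. Given $\mathcal G$, fold $k$ contributes to $N(\check\psi-\widehat\psi)$ a sum of at most $N$ independent terms $e_{k,\widehat t_i}(W_i)$. Each has absolute mean at most $a_N$ and variance at most $b_N$. The expected absolute value of the sum is therefore at most $Na_N+\sqrt{Nb_N}=o(\sqrt N)$. Thus $\sqrt N(\check\psi-\widehat\psi)=o_P(1)$, and Theorem 3.1 completes the proof. □
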